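\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\half}{\frac{1}{2}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the asymptotic normality\\ of randomly truncated stochastic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Robbins--Monro procedure restarted each time it leaves the current member of an expanding family of compact sets. Lelong established its asymptotic normality under local conditions on the noise. We give a short and self-contained proof of his theorem. The rescaled error merges almost surely with a single auxiliary sequence, whose limit law is read off from a one-step inequality for characteristic functions. The recursion is never unrolled, and no central limit theorem is invoked.
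\end{abstract}

\section{Introduction}

Many problems in optimization and estimation amount to solving $u(x)=0$ when only noisy values of $u$ are available. The classical method, due to \citet{RM}, is to iterate
\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1},
\end{equation}
where $\gamma_n$ is a small gain and $\delta M_n$ is the noise. This iteration may diverge when $u$ grows faster than linearly. \citet{CZ} stabilized it by sending the iterate back to a fixed point whenever it leaves a compact set, which is then enlarged.

Our subject is the Gaussian fluctuation of this truncated algorithm around the root. For Equation~\eqref{eq:rm}, asymptotic normality goes back to \citet{Chung} and \citet{Sacks}. \citet{Fabian} gave an elementary proof by characteristic functions, later adapted by \citet{Renlund}. Proofs based on martingale limit theory can be found in \citet{Duflo}, \citet{Fort} and \citet{Zhang}. Recently, \citet{HWZM} and \citet{KS} obtained rates in Wasserstein distance when $u$ is globally Lipschitz. For the truncated algorithm, \citet{Chen} proved a central limit theorem under global conditions on the noise, and \citet{L13} showed that the moment and covariance conditions are only needed near the root.

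We give a simpler proof of Lelong's result, with no additional hypothesis. The rescaled error eventually obeys a linear recursion with random coefficients. The usual approach compares it with a recursion whose coefficients are deterministic, and must then estimate the difference. We keep the random coefficients, and only replace those which are far from their limit. The resulting sequence is bounded in $L^2$. Moreover, it eventually obeys \emph{the same} contracting recursion as the rescaled error, so the two sequences merge almost surely, whatever the truncations did before. A shortened form of Fabian's argument then gives the limit law.

Section~\ref{sec:clt} describes the algorithm and states the result as Theorems~\ref{thm:1} and~\ref{thm:2}, one for each regime of the gain. Section~\ref{sec:discussion} compares our proof with the earlier ones and says what it borrows from them. The proof is in Section~\ref{sec:proofs}. The two known facts on which it relies are proved in the appendix.

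\section{The CLT for randomly truncated algorithms}\label{sec:clt}

Let $u\colon\R^d\to\R^d$ be continuous, and let $(K_j)_{j\ge0}$ be compact sets with
\[
K_j\subset\operatorname{int}(K_{j+1})\quad\text{for all } j,\qquad \bigcup_{j\ge0}K_j=\R^d .
\]
The noise $(\delta M_n)_{n\ge1}$ is a sequence of martingale increments for a filtration $(\cf_n)_{n\ge0}$. The gains are $\gamma_n=\gamma/(n+1)^\alpha$, where $\gamma>0$ and $1/2<\alpha\le1$. Starting from a point $X_0\in\R^d$ and from $\sigma_0=0$, the algorithm is
\begin{equation}\label{eq:algo}
\begin{aligned}
X_{n+\half}&=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1},\\
(X_{n+1},\sigma_{n+1})&=
\begin{cases}
(X_{n+\half},\,\sigma_n)&\text{if } X_{n+\half}\in K_{\sigma_n},\\
(X_0,\,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{aligned}
\end{equation}
A step of the second kind is called a truncation, and $\sigma_n$ counts these steps.

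\subsection{Hypotheses}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $x'$ for the transpose of $x$.

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item
\begin{enumerate}[label=\textit{\roman*.}]
\item There is a point $x^\star$ with $u(x^\star)=0$ and $(x-x^\star)\cdot u(x)>0$ for all $x\ne x^\star$.
\item The function $u$ is differentiable at $x^\star$, and its Jacobian matrix $A$ at this point is symmetric and positive definite.
\end{enumerate}
\item The series $\sum_n\gamma_{n+1}\delta M_{n+1}\ind{|X_n-x^\star|\le q}$ is almost surely convergent for each $q>0$.
\item There are $\rho>0$, $\eta>0$ and a deterministic positive semidefinite matrix $\Sigma$ such that
\begin{enumerate}[label=\textit{\roman*.}]
\item $\kappa=\sup_n\E\big(|\delta M_n|^{2+\rho}\ind{|X_{n-1}-x^\star|\le\eta}\big)$ is finite;
\item $\E(\delta M_n\delta M_n'\mid\cf_{n-1})\ind{|X_{n-1}-x^\star|\le\eta}\to\Sigma$ in probability.
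\end{enumerate}
\end{enumerate}

\begin{rem}
These are the first three hypotheses of \citet{L13}, except that $\Sigma$ may be singular. His fourth hypothesis, which keeps $x^\star$ away from the boundaries of the sets $K_j$, will not be needed.
\end{rem}

\subsection{Main results}

The following statements contain Theorems 2.1 and 2.2 of \citet{L13}. They concern the rescaled error
\[
\Delta_n=\frac{X_n-x^\star}{\sqrt{\gamma_n}}.
\]

\begin{thm}[CLT for $1/2<\alpha<1$]\label{thm:1}
Let $1/2<\alpha<1$. Under {\rm(A1)--(A3)}, $\Delta_n$ converges in distribution to $\cn(0,V)$, where
\[
V=\int_0^\infty\e^{-At}\,\Sigma\,\e^{-At}\,dt .
\]
\end{thm}

\begin{thm}[CLT for $\alpha=1$]\label{thm:2}
Let $\alpha=1$, and suppose that $\gamma A-I/2$ is positive definite. Under {\rm(A1)--(A3)}, $\Delta_n$ converges in distribution to $\cn(0,V)$, where
\[
V=\gamma\int_0^\infty\e^{(I/2-\gamma A)t}\,\Sigma\,\e^{(I/2-\gamma A)t}\,dt .
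\]
\end{thm}

\subsection{Discussion around the earlier proofs}\label{sec:discussion}

\citet{L13} first bounds the second moment of $\Delta_n$ on events of large probability, which requires an estimate of the probability of a truncation at each step. He then unrolls the recursion with matrix exponentials, controls the remainders by two propositions on weighted sums, and applies the central limit theorem for martingale arrays. \citet{Fort}, for $u$ of class $C^2$ near the root, and \citet{Zhang}, for gains of order $1/n$, treat more general noise. They too isolate a martingale array with deterministic weights and estimate the remainder. Our proof has no unrolled sum, no martingale array and no estimate on the truncation term. We keep from Lelong the cutoff of the noise outside a neighbourhood of $x^\star$. The exact linearization of $u$ appears in both Lelong's and Zhang's work.

The closest argument, and the most elementary one we know, is that of \citet{Fabian}. We refer to its detailed one-dimensional version in \citet[Theorem 1]{Renlund}, which is stated without truncations and for bounded, almost surely convergent conditional variances. Its central idea is to bound a difference of characteristic functions by a multiple of $|t|$ and to apply Chung's lemma to that multiple. We use this idea, as well as the standard second moment bound. (Distances of this kind are also familiar from kinetic theory; see \citealp{GTW}.) Around this core, that proof needs three further constructions.
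\begin{enumerate}
\item Egorov's theorem is used to modify the random coefficients so that they converge uniformly, while the process is unchanged outside an event of small probability. This probability is sent to zero at the end.
\item The modified process is compared in $L^1$ with another one, whose coefficients are deterministic.
\item The characteristic functions of the latter are compared with recursively defined functions, whose limit is found by running the recursion again with Gaussian noise.
\end{enumerate}
Our contribution is to remove all three. The first is replaced by the almost sure merging of Lemma~\ref{lem:merge}, which also disposes of the truncations and of the cutoff of the noise. The second is replaced by one use of the Cauchy--Schwarz inequality, Equation~\eqref{eq:drift}. The third disappears because we divide by the Gaussian characteristic function from the start.

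\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}\label{sec:proofs}

We deduce both theorems at once from three lemmas, which are proved in Section~\ref{sec:lemmas}. After a translation we may take $x^\star=0$. Since (A3-i) remains true for a smaller exponent, we may also take $\rho\le1$. Set
\[
Q=A\quad\text{if }\alpha<1,\qquad Q=A-\frac{1}{2\gamma}I\quad\text{if }\alpha=1,
\]
and let $2\lambda>0$ be the smallest eigenvalue of the symmetric matrix $Q$. In both theorems, $V=\int_0^\infty\e^{-Qs}\Sigma\e^{-Qs}ds$. Integrating the derivative of this integrand gives
\begin{equation}\label{eq:lyap}
QV+VQ=\Sigma .
\end{equation}

\subsection{Technical lemmas}

Let $y(x)=(u(x)-Ax)x'/|x|^2$ for $x\ne0$, and $y(0)=0$. Then $u(x)=(A+y(x))x$, and $y$ is continuous by (A1). Put $r_n=\sqrt{\gamma_{n-1}/\gamma_n}=(1+1/n)^{\alpha/2}$. Whenever $\sigma_n=\sigma_{n-1}$, Equation~\eqref{eq:algo} reads
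\begin{equation}\label{eq:delta}
\Delta_n=(I-\gamma_nH_n)\Delta_{n-1}-\sqrt{\gamma_n}\,\delta M_n,
\qquad H_n=r_n\big(A+y(X_{n-1})\big)-\frac{r_n-1}{\gamma_n}I .
\end{equation}
The ratio $(r_n-1)/\gamma_n$ tends to $0$ if $\alpha<1$ and to $1/(2\gamma)$ if $\alpha=1$. As $X_n\to0$ almost surely (Proposition~\ref{prop:as}), it follows that $H_n\to Q$ almost surely.

We now define the auxiliary sequence. Let
\[
Q_n=\begin{cases}H_n&\text{if }\|H_n-Q\|\le\lambda,\\ Q&\text{otherwise,}\end{cases}
\qquad\qquad \xi_n=-\delta M_n\ind{|X_{n-1}|\le\eta},
\]
and
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_n=(I-\gamma_nQ_n)Z_{n-1}+\sqrt{\gamma_n}\,\xi_n .
\end{equation}
The matrix $Q_n$ is $\cf_{n-1}$-measurable, $\E(\xi_n\mid\cf_{n-1})=0$, and $\E|\xi_n|^{2+\rho}\le\kappa$. Write $B_n=I-\gamma_nQ$. As soon as $\gamma_n\|Q\|\le1$, we have
\begin{equation}\label{eq:contract}
\|B_n\|=1-2\lambda\gamma_n,\qquad\text{hence}\qquad\|I-\gamma_nQ_n\|\le1-\lambda\gamma_n .
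\end{equation}

\begin{lemma}\label{lem:merge}
Almost surely, $\Delta_n-Z_n\to0$.
\end{lemma}

\begin{lemma}\label{lem:L2}
The sequence $(Z_n)_n$ is bounded in $L^2$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $h_n(t)=\e^{t'Vt/2}\,\E\,\e^{it\cdot Z_n}$ for $t\in\R^d$. For every $T>0$,
\[
\sup_{0<|t|\le T}\frac{|h_n(t)-h_{n-1}(B_nt)|}{|t|}=o(\gamma_n).
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Fix $T>0$ and let
\[
D_n=\sup_{0<|t|\le T}\frac{|h_n(t)-1|}{|t|}.
\]
This is finite, because $h_n(0)=1$ and $h_n$ is of class $C^1$ by Lemma~\ref{lem:L2}. For large $n$ and $|t|\le T$, Equation~\eqref{eq:contract} gives $|B_nt|\le T$ and
\[
|h_{n-1}(B_nt)-1|\le D_{n-1}|B_nt|\le(1-2\lambda\gamma_n)D_{n-1}|t| .
\]
With Lemma~\ref{lem:step}, this yields
\[
D_n\le(1-2\lambda\gamma_n)D_{n-1}+o(\gamma_n),
\]
so $D_n\to0$ by Proposition~\ref{prop:chung}. Since $T$ is arbitrary, $\E\,\e^{it\cdot Z_n}\to\e^{-t'Vt/2}$ for every $t$. By Lemma~\ref{lem:merge}, $\E\,\e^{it\cdot\Delta_n}$ has the same limit, and L\'evy's continuity theorem concludes the proof.
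\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma \ref{lem:merge}}

By Proposition~\ref{prop:as} and the convergence of $H_n$, almost surely we have $\sigma_n=\sigma_{n-1}$, $\xi_n=-\delta M_n$ and $Q_n=H_n$ for all large $n$. Subtracting \eqref{eq:Z} from \eqref{eq:delta} then leaves
\[
\Delta_n-Z_n=(I-\gamma_nQ_n)(\Delta_{n-1}-Z_{n-1}).
\]
The lemma follows from \eqref{eq:contract} and $\sum_n\gamma_n=\infty$. \qed

\subsubsection{Proof of Lemma \ref{lem:L2}}

Each $Z_n$ is square integrable, since the matrices $Q_n$ are bounded. The two terms of \eqref{eq:Z} are orthogonal in $L^2$, since the first is $\cf_{n-1}$-measurable. By \eqref{eq:contract}, for large $n$,
\[
\E|Z_n|^2\le(1-\lambda\gamma_n)\,\E|Z_{n-1}|^2+\gamma_n\E|\xi_n|^2 .
\]
As $\E|\xi_n|^2$ is bounded, Proposition~\ref{prop:chung} applies. \qed

\subsubsection{Proof of Lemma \ref{lem:step}}

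Write $h_n=G\varphi_n$, with $G(t)=\e^{t'Vt/2}$ and $\varphi_n(t)=\E\,\e^{it\cdot Z_n}$. Every $o(\gamma_n)$ below is uniform in $|t|\le T$.

We first replace $Q_n$ by $Q$ in the last step of \eqref{eq:Z}. By bounded convergence, $\E\|Q_n-Q\|^2\to0$. The bound $|\e^{ia}-\e^{ib}|\le|a-b|$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:L2} therefore give
\begin{equation}\label{eq:drift}
\Big|\varphi_n(t)-\E\big(\e^{it\cdot B_nZ_{n-1}}\,\e^{i\sqrt{\gamma_n}\,t\cdot\xi_n}\big)\Big|
\le\gamma_n|t|\big(\E\|Q_n-Q\|^2\;\E|Z_{n-1}|^2\big)^{1/2}=|t|\,o(\gamma_n).
\end{equation}

Next we integrate out $\xi_n$. By (A3), the matrices $\Sigma_n=\E(\xi_n\xi_n'\mid\cf_{n-1})$ are bounded in $L^{1+\rho/2}$ and tend to $\Sigma$ in probability, hence in $L^1$. For real $a$ we have $|\e^{ia}-1-ia+a^2/2|\le\min(a^2,|a|^3)\le|a|^{2+\rho}$. Since $\E(\xi_n\mid\cf_{n-1})=0$, it follows that
\begin{multline*}
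\E\Big|\E\big(\e^{i\sqrt{\gamma_n}\,t\cdot\xi_n}\mid\cf_{n-1}\big)-\Big(1-\frac{\gamma_n}{2}t'\Sigma t\Big)\Big|\\
\le\frac{\gamma_n}{2}|t|^2\,\E\|\Sigma_n-\Sigma\|+\kappa\,\gamma_n^{1+\rho/2}|t|^{2+\rho}=|t|\,o(\gamma_n).
\end{multline*}
The factor $\e^{it\cdot B_nZ_{n-1}}$ in \eqref{eq:drift} is $\cf_{n-1}$-measurable and has modulus one. Its mean is $\varphi_{n-1}(B_nt)$, because $B_n$ is symmetric. Conditioning on $\cf_{n-1}$, we obtain
\begin{equation}\label{eq:phi}
\varphi_n(t)=\Big(1-\frac{\gamma_n}{2}t'\Sigma t\Big)\varphi_{n-1}(B_nt)+|t|\,o(\gamma_n).
\end{equation}

Finally, $\nabla G(t)=G(t)Vt$, and $t'VQt=\half t'\Sigma t$ by \eqref{eq:lyap}. Taylor's formula thus gives
\[
G(B_nt)=G(t-\gamma_nQt)=\Big(1-\frac{\gamma_n}{2}t'\Sigma t\Big)G(t)+O(\gamma_n^2|t|^2),
\]
uniformly in $|t|\le T$. Multiplying \eqref{eq:phi} by $G(t)$, which is bounded on this ball, and using $|\varphi_{n-1}|\le1$, we get $h_n(t)=h_{n-1}(B_nt)+|t|\,o(\gamma_n)$. \qed

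\section{Conclusion}

The central limit theorem for randomly truncated algorithms comes down to using the contraction \eqref{eq:contract} three times: on paths, on second moments and on characteristic functions. All one needs to know about the truncations is that they stop. The two regimes of the gain differ only in the limit of $(r_n-1)/\gamma_n$, so a single computation covers both.

\appendix

\section{Two elementary results}

Both results are known, and we prove them to keep the paper self-contained. The first is a form of the lemma of \citet{Chung}.

\begin{prop}\label{prop:chung}
Let $c>0$, and let $(a_n)_n$ and $(b_n)_n$ be real sequences, with $(b_n)_n$ bounded. If $a_n\le(1-c\gamma_n)a_{n-1}+\gamma_nb_n$ for all large $n$, then $\limsup_na_n\le c^{-1}\limsup_nb_n$.
\end{prop}

\begin{proof}
Take $\ell>c^{-1}\limsup_nb_n$. For large $n$ we have $c\gamma_n<1$ and $a_n-\ell\le(1-c\gamma_n)(a_{n-1}-\ell)$. Since $\sum_n\gamma_n=\infty$, the product of these factors tends to $0$, so $\limsup_na_n\le\ell$.
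\end{proof}

The second is Theorem 2 of \citet{L08}, which \citet{L13} uses as a cited result. We follow its method of subtracting the tail of the noise series, and obtain stability and convergence from the same inequality.

\begin{prop}\label{prop:as}
Under {\rm(A1-i)} and {\rm(A2)}, almost surely there are finitely many truncations and $X_n\to x^\star$.
\end{prop}

\begin{proof}
Take $x^\star=0$, and fix an outcome for which the series in (A2) converges for every positive integer $q$. Either $X_n=X_0$ infinitely often, or $X_n$ eventually stays in one of the sets $K_j$. In both cases there is an integer $q\ge|X_0|+2$ such that $|X_n|\le q-2$ infinitely often. Put
\[
W_n=\sum_{k\ge n}\gamma_{k+1}\delta M_{k+1}\ind{|X_k|\le q},\qquad
Y_n=X_n-W_n,\qquad Y_{n+\half}=X_{n+\half}-W_{n+1},
\]
so that $W_n\to0$. If $|X_n|\le q$, then $Y_{n+\half}=Y_n-\gamma_{n+1}u(X_n)$. Along these indices $u(X_n)$ is bounded, hence
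\[
Y_{n+\half}=X_n+o(1)\qquad\text{and}\qquad
|Y_{n+\half}|^2=|Y_n|^2-2\gamma_{n+1}\big(X_n\cdot u(X_n)+o(1)\big).
\]
Let $0<\varepsilon<1$ and $c=\min\{x\cdot u(x):\varepsilon/2\le|x|\le q\}>0$. We use the first relation when $|X_n|<\varepsilon/2$ and the second otherwise. This shows that, for all large $n$,
\begin{equation}\label{eq:descent}
|X_n|\le q\quad\Longrightarrow\quad|Y_{n+\half}|^2\le\max\big(\varepsilon^2,\;|Y_n|^2-c\gamma_{n+1}\big).
\end{equation}

\textbf{Step 1: the truncations stop.} Choose $m$ with $|X_m|\le q-2$, so large that \eqref{eq:descent} and $|W_n|\le1$ hold for all $n\ge m$. Then $|Y_m|\le q-1$. Suppose that $|Y_n|\le q-1$ for some $n\ge m$. Then $|X_n|\le q$, and \eqref{eq:descent} gives $|Y_{n+\half}|\le q-1$. As $Y_{n+1}$ is either $Y_{n+\half}$ or $X_0-W_{n+1}$, we get $|Y_{n+1}|\le q-1$. By induction, $X_n$ and $X_{n+\half}$ lie in the ball $\{|x|\le q\}$ for all $n\ge m$. The interiors of the sets $K_j$ increase to $\R^d$, so some $K_J$ contains this ball. Therefore $\sigma_n\le\max(\sigma_m,J)$ for all $n$.

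\textbf{Step 2: convergence.} For large $n$ we now have $|X_n|\le q$ and $Y_{n+1}=Y_{n+\half}$. Since $\sum_n\gamma_n=\infty$, Equation~\eqref{eq:descent} forces $|Y_n|$ to enter $[0,\varepsilon]$ and to stay there. As $\varepsilon$ is arbitrary, $Y_n\to0$, and so $X_n\to0$.
\end{proof}

\end{document}
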